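# Relevant change points in functional time series under stationarity alone: valid inference and its exact price

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change in the mean of a functional time series is called relevant if its sup-norm exceeds a threshold $\Delta>0$. Existing error guarantees for such changes rest on weak dependence and a functional limit theorem. We show that neither is needed. Suppose the errors are strictly stationary with a finite first moment, and every segment covers at least a known fraction of the sample. Then a rank procedure asymptotically controls the family-wise error rate, uniformly in the means. For fixed jumps it also gives shrinking confidence bands and, with a vanishing level, recovers the set of relevant changes, even if some jumps have size exactly $\Delta$. Consistent recovery is impossible if $\Delta=0$ or if no bound on the segment lengths is known.

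We then determine the price of this generality. Consider one change in the middle of $2\ell$ independent Gaussian curves, whose jump has a unique peak of height $\Delta+\rho$. Among tests of asymptotic level $\alpha$ for all stationary triangular arrays obeying a strong law, the best power is $\Pi(\alpha\ell\rho^2/\sigma^2)$, in the limit $\ell\to\infty$ followed by $\alpha\to0$. Here $\sigma^2$ is the variance at the peak and $\Pi$ is the explicit distribution function of a Brownian occupation time. The rank procedure attains this envelope as its relative bandwidth tends to zero.

## 1 Introduction

Body-worn sensors record the knee angle of a runner as one curve per stride. Fatigue changes the mean curve, but so do slipping sensors and other disturbances. Bastian, Basu and Dette (2024) therefore search only for *relevant* changes, at which the mean moves by more than $\Delta$ somewhere in the stride. They segment the series and then assess the jumps with a block multiplier bootstrap. Their guarantee requires Hölder continuous curves, fourth moments, $\phi$-mixing at a sufficient rate and a block length between $n^{1/5}$ and $n^{2/7}$.

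The motivation and the assumptions pull in different directions. The threshold is introduced because the recording is exposed to slow, poorly understood disturbances, and such disturbances are also a reason to doubt any mixing rate. One would like to assume only that the errors are stationary. But averages of a stationary sequence can converge arbitrarily slowly, and there may be no variance or limit law to estimate. It is then unclear whether any error bar can be attached to an estimated jump.

It can, because a jump is a contrast tied to a point in time. A stationary error process can imitate a jump, but it cannot favour the place where the true jump occurs.

**Our contribution.** Throughout, the errors are strictly stationary across the whole record, including the change points.

First, we construct a procedure that subtracts the profile of a jump of size $\Delta$ from a scan statistic and ranks the result among its time shifts. It needs no bootstrap, long-run variance or estimate of extremal sets. If the errors are integrable and all segments have length at least $\vartheta n$ for a known $\vartheta>0$, it has asymptotic family-wise level $\alpha$, uniformly in the means. Its detection margin and its confidence bands adapt to the unknown growth of the partial sums of the errors (Theorems 3.1 and 4.1).

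Second, both $\Delta>0$ and a known $\vartheta$ are necessary (Theorem 4.2). Tukey (1991) objected that the question of exact equality is not worth asking. Under stationarity alone it cannot even be answered consistently, while the question of a relevant difference can.

Third, we find the power envelope of all tests with this robustness, where validity is required along triangular arrays (Theorem 4.4). The result concerns a single change with a unique peak, independent Gaussian errors, and the limit $n\to\infty$ followed by $\alpha\to0$. For a change in the middle of the sample, our procedure attains the envelope as its relative bandwidth tends to zero. In the same limit it loses nothing through estimating the location or testing other, fixed jumps (Theorem 4.3). The detectable excess over $\Delta$ is still of order $n^{-1/2}$, but its dependence on the level changes from $\sqrt{\log(1/\alpha)}$ to $\alpha^{-1/2}$.

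**Related literature.** Relevant change point hypotheses were introduced by Dette and Wied (2016). For functional data, Dette, Kokot and Aue (2020) treat the sup-norm by a bootstrap, and Dette, Kokot and Volgushev (2020) treat the $L^2$-norm by self-normalization. Bastian (2026) extends self-normalization to a smoothed sup-norm. Multiple changes of arbitrary size are studied by Rice and Zhang (2022) and, in Banach spaces, by Kutta, Dette and Wang (2025). These works use weak dependence conditions or an invariance principle.

For stationary ergodic series, Khaleghi and Ryabko (2016) estimate the locations of a known number of changes. Ryabko (2010) shows that one cannot decide consistently whether two such series have the same law, and Theorem 4.2 is a variant of his result for mean shifts. Khaleghi and Ryabko ask whether guarantees under ergodicity can be combined with optimality under stronger assumptions. Theorems 4.3 and 4.4 answer the corresponding question for the size of a change.

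Andrews (2003) calibrates a statistic by its translates in order to test a fixed number of final observations. The rank inequality that we use, Lemma 5.1, is due to Harris (2020), who applied it to independence testing. Related ideas appear in Samorodnitsky and Shen (2013) and Yuan and Shou (2024). We also borrow moving sum scans (Eichinger and Kirch, 2018), maximization over a nuisance parameter (Berger and Boos, 1994) and step-down testing (Westfall and Young, 1993). To our knowledge, shrinking confidence bands for jumps under stationarity alone and the power envelope are new.

## 2 Relevant change points under stationary errors

Let $\|\cdot\|$ be the sup-norm on $C([0,1])$. We observe
$$X_j=\mu_j+\epsilon_j,\qquad j=1,\dots,n,$$
where $(\epsilon_j)_{j\in\mathbb Z}$ is a strictly stationary sequence in $C([0,1])$. The means are constant between change points
$$0=\tau_0<\tau_1<\dots<\tau_m<\tau_{m+1}=n,$$
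and the jumps are $\delta_i=\mu_{\tau_i+1}-\mu_{\tau_i}$. Let $\mathcal M_n(\ell)$ be the class of such mean sequences with $\tau_{i+1}-\tau_i\ge\ell$ for all $i$. The number, locations and sizes of the changes are unknown. The target is
$$S_{\rm rel}=\{\tau_i:\|\delta_i\|>\Delta\}.$$

The procedure uses an integer bandwidth $h$ and an integer location tolerance $r\ge1$ with
$$2r\le h\le \ell/4 .$$
We put $K=\ell-h-2r$, so that $K\ge2h$. There are two steps.

**Step 1** locates all changes whose size is comparable to $\Delta$ or larger. Smaller changes need not be found.

**Step 2** decides which of the located changes are relevant.

### 2.1 Locating the large changes

For $h\le k\le n-h$ define the tapered moving sum
$$M_k=\frac{2}{h(h+1)}\sum_{j=1}^h(h+1-j)\,(X_{k+j}-X_{k+1-j}).$$
Let $N_k$, $k\in\mathbb Z$, be the same expression formed from the errors. Summing the weights gives
$$M_k=\sum_{i=1}^m\Lambda_{k-\tau_i}\delta_i+N_k,\qquad \Lambda_k=\frac{(h-|k|)_+(h-|k|+1)}{h(h+1)}. \tag{2.1}$$
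For $|k-\tau_i|\le\ell-h$ only the $i$th jump contributes. We write $\lambda_k=1-\Lambda_k$ and note that
$$\lambda_k\ge\min(1,|k|/h),\qquad |\Lambda_k-\Lambda_{k'}|\le 2|k-k'|/h. \tag{2.2}$$

**Algorithm 1 (candidates).**

1. Start with all indices $h,\dots,n-h$.
2. Take a remaining index $c$ that maximizes $\|M_c\|$. Stop if there is none or if $\|M_c\|\le\Delta/2$.
3. Record $c$, delete all indices within distance $2h$ of it, and return to 2.
4. Output the set $\hat S$ of recorded indices that lie in $[\ell-r,\,n-\ell+r]$.

### 2.2 Deciding which changes are relevant

For a candidate $c\in\hat S$ and $|k|\le K$ put
$$T_c=\min_{|j-c|\le r}\|M_j\|,\qquad V_c(k)=\max_{|j-c|\le r}\|M_{j+k}\|+\Delta\lambda_k .$$

**Algorithm 2 (relevant changes).**

1. Order the candidates so that $T_{c_1}\ge T_{c_2}\ge\cdots$.
2. For $a=1,2,\dots$ compute
$$p_a=\frac1{K+1}\,\#\Big\{|k|\le K:\ \max_{b\ge a}V_{c_b}(k)\ge T_{c_a}\Big\}.$$
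If $p_a\le\alpha$, declare $c_a$ relevant and continue. Otherwise stop.
3. Output the set $\hat S_{\rm rel}$ of declared candidates.

To see which part of the curve has changed, we use the bands $M_c(t)\pm Q$, $t\in[0,1]$. With $F=\{k:\alpha h/2\le|k|\le K\}$, their half-width is
$$Q=\max_{c\in\hat S}\max_{|j-c|\le r}\max_{k\in F}\frac{\|M_{j+k}-\Lambda_kM_j\|}{\lambda_k}+\max_{c\in\hat S}\max_{|j-c|\le r}\|M_j-M_c\| .$$
Empty maxima are zero.

**Remark 2.1.** Had the jump $\delta_i$ occurred $k$ steps later, its estimated size would have been $\|\delta_i+N_{\tau_i+k}\|$. These hypothetical estimates form a stationary sequence in $k$, so the actual one is rarely among the largest. They are not observable. However, $\delta_i+N_{\tau_i+k}=M_{\tau_i+k}+\lambda_k\delta_i$, so they are bounded by $V_c(k)$ if $\|\delta_i\|\le\Delta$ and $|c-\tau_i|\le r$. No differentiability of the norm is involved. The taper in $M_k$ is needed only for efficiency.

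## 3 Finite sample properties

Define the two-sided partial sums by $W_0=0$ and $W_k-W_{k-1}=\epsilon_k$. Let $W^*=\max_{0\le k\le n}\|W_k\|$. For $q>0$ we measure the size of the averaged errors by
$$\Omega(q)=4\max_{1\le i\le m}\max_{|k|\le h}\frac{\|W_{\tau_i+k}-W_{\tau_i}\|}{\max(|k|,q)}+\frac{16\,W^*}{h}.$$
This quantity is nonincreasing in $q$, and the procedure does not use it. We say that a change is *declared* if an element of $\hat S_{\rm rel}$ lies within distance $r$ of it.

**Theorem 3.1.** *Let the errors be strictly stationary, let the mean belong to $\mathcal M_n(\ell)$, and let $\alpha\in(0,1)$. Put $\mathcal E=\{\Omega(r)\le\Delta/4\}$.*

*(i) On $\mathcal E$, every candidate lies within $r$ of a change point, and distinct candidates belong to distinct changes. Every change with $\|\delta_i\|\ge3\Delta/4$ has a candidate, which we denote by $\hat\tau_i$.*

*(ii) $\mathbb P(\mathcal E\text{ occurs and a change with }\|\delta_i\|\le\Delta\text{ is declared})\le\alpha$.*

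*If moreover $128r\le\alpha h$, the following also hold.*

*(iii) On $\mathcal E$, a change is declared whenever*
$$\|\delta_i\|>\Delta+8\,\Omega(\alpha h/2)+\frac{128\,r\Delta}{\alpha h}.$$

*(iv) The probability that $\mathcal E$ occurs and $\|M_{\hat\tau_i}-\delta_i\|>Q$ for some $i$ with $\|\delta_i\|\ge3\Delta/4$ is at most $\alpha$. On $\mathcal E$,*
$$Q\le5\,\Omega(\alpha h/2)+\frac{20\,r}{\alpha h}\max_i\|\delta_i\| .$$

The event $\mathcal E$ asks only that averaged errors be small compared with the fixed number $\Delta$. This is why a law of large numbers without a rate will suffice.

## 4 Theoretical analysis

From now on $\Delta>0$, $\vartheta\in(0,1/2]$ and $\eta\in(0,1/4]$ are fixed, and
$$\ell=\lfloor\vartheta n\rfloor,\qquad h=\lfloor\eta\ell\rfloor,\qquad r=\lceil\log n\rceil .$$
The errors may form a triangular array, whose row index we suppress.

**(A1)** For each $n$, the sequence $(\epsilon_j)_{j\in\mathbb Z}$ is strictly stationary.

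**(A2)** For each $x>0$, $\ \max_{|k|\le n}(\|W_k\|-x|k|)=O_{\mathbb P}(1)$.

Condition (A2) is the strong law of large numbers, written for arrays. Consider a single stationary sequence with $\mathbb E\|\epsilon_0\|<\infty$ and invariant $\sigma$-field $\mathcal I$. By the ergodic theorem in separable Banach spaces (Krengel, 1985, Section 4.2), its forward and backward averages converge almost surely in norm to $\mathbb E[\epsilon_0\mid\mathcal I]$. Subtracting this curve from all errors does not affect any $M_k$, and it makes (A2) true. Hence the next theorem applies to **every integrable stationary error sequence**.

**Theorem 4.1 (validity and consistency).** *Assume (A1) and (A2). Let $\alpha=\alpha_n\in(0,1)$ satisfy $n\alpha_n/\log n\to\infty$, which includes a constant level. The following statements hold uniformly over $\mathcal M_n(\ell)$.*

*(i) With probability at least $1-\alpha_n-o(1)$, the elements of $\hat S_{\rm rel}$ lie within $r$ of distinct elements of $S_{\rm rel}$.*

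*(ii) For each $\rho>0$, all changes with $\|\delta_i\|\ge\Delta+\rho$ are declared with probability tending to one.*

*(iii) With probability at least $1-\alpha_n-o(1)$, the bands cover the jumps of all declared changes. For uniformly bounded jumps, $Q=o_{\mathbb P}(1)$.*

*(iv) Let $\alpha$ be fixed and suppose $W^*=O_{\mathbb P}(nv_n)$ with $v_n\ge(\log n)/n$. Then (ii) holds for any $\rho=\rho_n$ with $\rho_n/v_n\to\infty$. For uniformly bounded jumps, $Q=O_{\mathbb P}(v_n)$.*

*In particular, suppose the jumps do not depend on $n$, and take $\alpha_n=n^{-1/2}$. Then, with probability tending to one, $\hat S_{\rm rel}$ and $S_{\rm rel}$ have the same cardinality and corresponding elements differ by at most $r$. Jumps of size exactly $\Delta$ are allowed.*

Part (iv) gives the rate $n^{-1/2}$ when $W^*=O_{\mathbb P}(\sqrt n)$. It gives $n^{H-1}$ when long memory or heavy tails make $W^*$ of order $n^H$. The procedure is the same in all cases.

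The next result shows that the two structural requirements cannot be removed. We identify real numbers with constant curves. Call an error sequence *regular* if it is real-valued, centred, stationary and geometrically $\phi$-mixing, and has moments of all orders. A test is a measurable function $\psi_n$ of the data with values in $[0,1]$.

**Theorem 4.2 (a threshold and a spacing bound are necessary).**

*(i) Let $\vartheta<1/2$. Suppose $\mathbb E\psi_n\to1$ for every regular error sequence and every mean with one change between two distinct constants at $\lfloor sn\rfloor$, where $s\in(\vartheta,1-\vartheta)$. Then there are a constant mean and an integrable stationary ergodic error sequence for which $\limsup_n\mathbb E\psi_n\ge1-2\vartheta$.*

*(ii) Suppose $\mathbb E\psi_n\to1$ for every regular error sequence and every mean*
$$\mu_j=b+2\Delta\,\mathbf 1\{\lfloor sn\rfloor<j\le\lfloor sn\rfloor+\lfloor\theta n\rfloor\},\qquad b\in\mathbb R,\quad 0<s<s+\theta<1 .$$
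*Then there are a constant mean and an integrable stationary ergodic error sequence for which $\limsup_n\mathbb E\psi_n=1$.*

We turn to efficiency. Let $B$ be a two-sided standard Brownian motion, and define
$$\mathcal O=\int_{\mathbb R}\mathbf 1\{B(u)>|u|/2\}\,du,\qquad \Pi(x)=\mathbb P(\mathcal O\le x).$$
With $y=\sqrt x/2$ and $\Phi$ the standard normal distribution function,
$$\Pi(x)=1-2(1-2y^2-y^4)\Phi(-y)-2y(1+y^2)\Phi'(y). \tag{4.1}$$

The next two assumptions are used only to evaluate power.

**(A3)** The process $n^{-1/2}W_{\lfloor ns\rfloor}(t)$ converges weakly, in the sup-norm on $[0,1]^2$, to a continuous centred Gaussian process with covariance $\min(s,s')C(t,t')$.

**(A4)** The curve $\delta^*$ has $\|\delta^*\|=\Delta$, the function $|\delta^*|$ has a unique maximizer $t^*$, and $\sigma^2=C(t^*,t^*)>0$.

**Theorem 4.3 (local power).** *Assume (A1)–(A4) and fix $x>0$. Consider means in $\mathcal M_n(\ell)$ with changes at $\tau_i=\lfloor s_in\rfloor$, where $s_1,\dots,s_m$ are fixed. Let all jumps but one be fixed and arbitrary. For each $\alpha$, let the remaining jump $\delta^{(n)}$, located at $\tau$, satisfy*
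$$\delta^{(n)}\to\delta^*,\qquad \|\delta^{(n)}\|=\Delta+\sigma\sqrt{\frac{x}{\alpha K}} .$$
*Then*
$$\lim_{\alpha\to0}\ \limsup_{n\to\infty}\ \big|\mathbb P(\tau\text{ is declared})-\Pi(x)\big|=0 .$$

**Theorem 4.4 (power envelope).** *Let $\tau=\lfloor sn\rfloor$ with $s\in(0,1)$, and put $L=\max(\tau,n-\tau)$. Let $G_j$ be independent centred Gaussian elements of $C([0,1])$ with covariance $C$. Assume (A4) and fix $x>0$. For each $\alpha$, let*
$$\delta^{(n)}\to\delta^*,\qquad \|\delta^{(n)}\|=\Delta+\sigma\sqrt{\frac{x}{\alpha L}} .$$
*Let $\psi_n$ be tests, which may depend on $\alpha$, $\tau$, $C$ and $\delta^{(n)}$. Suppose that $\limsup_n\mathbb E\psi_n\le\alpha$ for every centred array satisfying (A1) and (A2), and every sequence of means whose only change is at $\tau$ and has size at most $\Delta$. Then*
$$\limsup_{\alpha\to0}\ \limsup_{n\to\infty}\ \inf_{b\in C([0,1])}\mathbb E\,\psi_n\Big(\big(b+\delta^{(n)}\mathbf 1\{j>\tau\}+G_j\big)_{j\le n}\Big)\le\Pi(x).$$

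**Remark 4.1.**

(a) The test $\mathbf 1\{\hat S_{\rm rel}\ne\emptyset\}$ satisfies the hypothesis of Theorem 4.4 when $\vartheta\le\min(s,1-s)$, and its power does not depend on the baseline $b$. For $s=\vartheta=1/2$ we have $K/L\to1-\eta$. The envelope is therefore sharp, and it is approached as $\eta\to0$.

(b) With several changes, the power in Theorem 4.3 matches, as $\eta\to0$, the envelope for a test that is given $\tau$ and the $2\ell$ surrounding observations. For a single change in general position, the two theorems determine the optimal margin up to the factor $\sqrt{L/K}$. We do not claim the exact constant in that case, nor at a fixed level $\alpha$.

(c) By (4.1), $\Pi(x)$ equals $0.5$, $0.8$ and $0.9$ at $x\approx2.3$, $6.4$ and $9.9$. For a change in the middle of $2\ell$ observations and small $\alpha$, power $0.8$ thus requires an excess of about $2.5\,\sigma/\sqrt{\alpha\ell}$. A two-sample $z$-test at the peak, which relies on the Gaussian model, requires $(\Phi^{-1}(1-\alpha)+0.84)\,\sigma\sqrt{2/\ell}$. The gap measures what is gained by knowing the dependence structure.

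(d) The proofs of Theorems 3.1 and 4.1 use only the norm axioms. They hold in every separable Banach space, and so cover the $L^2$-norm and several joints analysed together.

## 5 Appendix

### 5.1 Two preliminary lemmas

**Lemma 5.1 (Harris, 2020).** *If $(Y_k)_{k\in\mathbb Z}$ is a real stationary sequence, then*
$$\mathbb P\big(\#\{|k|\le K:Y_k\ge Y_0\}\le\alpha(K+1)\big)\le\alpha .$$

*Proof.* Call $j$ marked if $\#\{|k|\le K:Y_{j+k}\ge Y_j\}\le\alpha(K+1)$. Among the marked indices in $\{0,\dots,K\}$, one with the smallest $Y_j$ counts all of them. So there are at most $\alpha(K+1)$ marked indices in this set. Take expectations and use stationarity. ∎

**Lemma 5.2.** *Let $\tau$ be a change point, $q>0$ and $N^*=\max_{h\le k\le n-h}\|N_k\|$. Then*
$$N^*\le 8W^*/h\le\Omega(q)/2, \tag{5.1}$$
$$\Big\|N_{\tau+k}-N_\tau+\frac{4}{h+1}(W_{\tau+k}-W_\tau)\Big\|\le\frac{8|k|W^*}{h^2}\qquad(|k|\le h), \tag{5.2}$$
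$$\|M_{\tau+k}-\Lambda_kM_\tau\|\le\Omega(q)\max(\lambda_k,q/h)\qquad(|k|\le\ell-h). \tag{5.3}$$
*The bound (5.1) also holds when there is no change point.*

*Proof.* Summation by parts gives
$$N_k=\frac2{h(h+1)}\sum_{u=1}^h(W_{k+u}+W_{k-u})-\frac4{h+1}W_k . \tag{5.4}$$
This implies (5.1). The sum in (5.4) changes by at most $4W^*$ in norm when $k$ changes by one, which gives (5.2).

By (2.1), the left side of (5.3) equals $\|N_{\tau+k}-N_\tau+\lambda_kN_\tau\|$. For $|k|\le h$, use (5.1), (5.2) and $|k|/h\le\lambda_k$. For $|k|>h$ we have $\lambda_k=1$, and (5.1) suffices. ∎

### 5.2 Proof of Theorem 3.1

**Part (i).** On $\mathcal E$ we have $N^*\le\Delta/8$. Hence $\|M_k\|>\Delta/2$ is possible only in the sets $J_i=\{k:|k-\tau_i|<h\}$. Each has diameter less than $2h$, and distinct ones are more than $2h$ apart. Algorithm 1 therefore records exactly one index from each $J_i$ on which $\|M_k\|$ exceeds $\Delta/2$ somewhere, namely a maximizer over $J_i$. This includes every $i$ with $\|\delta_i\|\ge3\Delta/4$.

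Suppose a recorded index is $c=\tau_i+k$ with $|k|>r$. Then (5.3) with $q=r$ gives
$$\|M_c\|\le\Lambda_k\|M_{\tau_i}\|+\lambda_k\Delta/4\le\Lambda_k\|M_c\|+\lambda_k\Delta/4 .$$
So $\|M_c\|\le\Delta/4$, a contradiction. Thus $|c-\tau_i|\le r$, and no recorded index is discarded.

**Part (ii).** We have $V_c(k)\ge\Delta$ for $h\le|k|\le K$, and there are more than $K+1$ such $k$. A declared candidate therefore has $T_c>\Delta$. On $\mathcal E$ its jump satisfies $\|\delta_i\|\ge T_c-N^*>7\Delta/8$.

Consider the deterministic set $I_0=\{i:3\Delta/4\le\|\delta_i\|\le\Delta\}$. If it is empty, there is nothing left to prove. Otherwise
$$Y_k=\max_{i\in I_0}\|\delta_i+N_{\tau_i+k}\|,\qquad k\in\mathbb Z,$$
is a stationary sequence.

Suppose that $\mathcal E$ occurs and that $c_a$ is the first declared candidate belonging to an irrelevant change. That change is in $I_0$, so $Y_0\ge T_{c_a}$. Every member of $I_0$ has a candidate, whose position in the ordering is at least $a$. By Remark 2.1, $Y_k\le\max_{b\ge a}V_{c_b}(k)$ for $|k|\le K$. Consequently
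$$\#\{|k|\le K:Y_k\ge Y_0\}\le(K+1)p_a\le\alpha(K+1).$$
By Lemma 5.1 this has probability at most $\alpha$.

**Part (iii).** Write
$$\Omega=\Omega(\alpha h/2),\qquad \gamma=4r/h\le\alpha/32,\qquad \kappa=8\gamma/\alpha\le1/4 .$$
Let $c$ be the candidate of $\tau_i$, put $D=\|M_{\tau_i}\|$, and let $|j-c|\le r$. Then $|j-\tau_i|\le2r$. For $k\in F$ we have $\lambda_k\ge\alpha/2$, so (2.2) and (5.3) give
$$\|M_{j+k}-\Lambda_kM_{\tau_i}\|\le\gamma D+2\lambda_k\Omega,\qquad \|M_j-M_{\tau_i}\|\le\gamma D+\alpha\Omega/2 . \tag{5.5}$$
It follows that
$$V_c(k)\le(\Lambda_k+\gamma)D+\lambda_k(\Delta+2\Omega),\qquad T_c\ge(1-\gamma)D-\alpha\Omega/2 .$$
Moreover $(\Lambda_k+\gamma)/(1-\gamma)\le\Lambda_k+4\gamma\le1-(1-\kappa)\lambda_k$. Eliminating $D$, we obtain for every $T\ge T_c$ and $k\in F$
$$V_c(k)\le T-\lambda_k\big[(1-\kappa)T-\Delta-3\Omega\big].$$

Suppose $(1-\kappa)T_{c_a}>\Delta+3\Omega$. Then no $k\in F$ is counted in $p_a$. At most $\alpha h+1\le\alpha(K+1)$ shifts lie outside $F$, so $p_a\le\alpha$. The same holds for all earlier candidates, and hence $c_a$ is declared.

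Finally, $D\ge\|\delta_i\|-\Omega/2$ gives $T_c\ge(1-\kappa)\|\delta_i\|-\Omega$. It therefore suffices that $(1-\kappa)^2\|\delta_i\|>\Delta+4\Omega$. This follows from the stated condition, because $(1-\kappa)^{-2}\le1+4\kappa\le2$.

**Part (iv).** Let $I_1=\{i:\|\delta_i\|\ge3\Delta/4\}$, which we may assume nonempty. Apply Lemma 5.1 to $Y_k=\max_{i\in I_1}\|N_{\tau_i+k}\|$. Outside an event of probability at most $\alpha$, more than $\alpha(K+1)$ shifts satisfy $Y_k\ge Y_0$, and one of them lies in $F$. For this $k$,
$$Y_0\le Y_k\le\Lambda_kY_0+\max_{i\in I_1}\|M_{\tau_i+k}-\Lambda_kM_{\tau_i}\| .$$
On $\mathcal E$, it follows that $Y_0=\max_{i\in I_1}\|M_{\tau_i}-\delta_i\|$ is at most the first term of $Q$. The second term bounds $\|M_{\tau_i}-M_{\hat\tau_i}\|$. This proves the coverage statement.

Let $D^*=\max_i\|M_{\tau_i}\|\le\max_i\|\delta_i\|+\Omega/2$. By (5.5), the first term of $Q$ is at most $4\gamma D^*/\alpha+3\Omega$. By (2.2) and (5.3), the second is at most $\gamma D^*+\Omega$. Adding the two gives the bound on $Q$. ∎

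### 5.3 Proof of Theorem 4.1

Fix $x>0$ and put
$$D_i=\max_{|k|\le n}\big(\|W_{\tau_i+k}-W_{\tau_i}\|-x|k|\big),\qquad i=0,\dots,m.$$
By stationarity, each $D_i$ has the law of the variable in (A2). Since $m\le n/\ell$ is bounded, $\max_iD_i=O_{\mathbb P}(1)$ uniformly over $\mathcal M_n(\ell)$. Moreover
$$\Omega(r)\le4x+\frac{4\max_iD_i}{r}+\frac{16(D_0+xn)}{h}.$$
As $x$ is arbitrary and $n/h$ is bounded, $\Omega(r)=o_{\mathbb P}(1)$ uniformly. In particular $\mathbb P(\mathcal E)\to1$ uniformly.

Since $r/(\alpha_nh)\to0$, eventually $128r\le\alpha_nh$ and $\Omega(\alpha_nh/2)\le\Omega(r)$. Parts (i)–(iii) now follow from Theorem 3.1, where we recall that declared changes have size above $7\Delta/8$ on $\mathcal E$. Part (iv) follows from $\Omega(q)\le24W^*/q$ for $q\le h$. The last assertion combines (i) and (ii). ∎

### 5.4 Proof of Theorem 4.2

Let $\xi_j$ be independent standard normal variables. We add to them independent stationary two-valued processes $Z^{(1)},Z^{(2)},\dots$, each of which switches between its values after independent sojourn times. Each will be a function of a finite irreducible aperiodic Markov chain. All finite sums are therefore regular after centring. The infinite sum is a factor of a product of mixing systems, and hence ergodic.

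**Part (i).** Let $Z^{(k)}$ take the values $\pm a_k$, with sojourn times $n_k$ or $n_k+1$, each with probability $1/2$. Start with $a_1=1$, and suppose that $a_k$ and the first $k-1$ processes have been chosen.

Take the errors $\xi+\sum_{i<k}Z^{(i)}$, and consider the power of $\psi_n$ against a change from $\pm a_k$ to $\mp a_k$ at $\lfloor sn\rfloor$. By dominated convergence, its integral over $s\in(\vartheta,1-\vartheta)$ tends to $1-2\vartheta$. Choose $n_k\ge k/\vartheta$ so that the integral exceeds $1-2\vartheta-1/k$ for both signs. Put $a_{k+1}=\min(a_k/2,1/n_k)$.

In a sample of size $n_k$, the process $Z^{(k)}$ switches at most once. Each position has switching probability $1/(n_k+1/2)$. Hence $\psi_{n_k}$, applied to $\xi+\sum_{i\le k}Z^{(i)}$, rejects with probability at least $1-2\vartheta-o(1)$ as $k\to\infty$.

The remaining processes add a vector of Euclidean norm at most $2/\sqrt{n_k}$. Because of the Gaussian component, this changes the law of the sample by at most $n_k^{-1/2}$ in total variation. So the errors $\xi+\sum_iZ^{(i)}$ have the required property.

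**Part (ii).** Let $\theta_k=2^{-k}$. Now $Z^{(k)}$ stays at $2\Delta$ for $\lfloor\theta_kn_k\rfloor$ steps and at $0$ for $n_k$ or $n_k+1$ steps. Then $\mathbb EZ^{(k)}_0\le2\Delta\theta_k$, so the infinite sum is integrable. We absorb all expectations into the constant mean.

As before, choose $n_k\ge2^kn_{k-1}$, with $n_0=1$, so that the power against the mean with $\theta=\theta_k$, integrated over $s\in(0,1-\theta_k)$, exceeds $1-2\theta_k$. An excursion of $Z^{(k)}$ starts at any given position with probability at least $1/((1+\theta_k)n_k+1/2)$, and a sample of size $n_k$ meets at most one excursion. The rejection probability of $\psi_{n_k}$ under $\xi+\sum_{i\le k}Z^{(i)}$ therefore tends to one.

The later processes vanish on the sample, except on an event of probability at most $\sum_{i>k}(\theta_i+n_k/n_i)\to0$. ∎

### 5.5 Proof of Theorem 4.3

Write $\delta=\delta^{(n)}$ and $\rho=\|\delta\|-\Delta$. By symmetry, assume $\delta^*(t^*)=\Delta$. The symbols $o$ and $o_{\mathbb P}$ refer to $n\to\infty$ at fixed $\alpha$. We work on $\mathcal E$ and let $c$ be the candidate of $\tau$. Note that $\gamma=4r/h=o(n^{-1/2})$.

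Fix $\zeta\in(0,1/8)$ and let $\mathcal H=\{8W^*/h\le\zeta\rho\}$. By (A3), $W^*=O_{\mathbb P}(\sqrt n)$, while $\rho$ has order $(\alpha n)^{-1/2}$. Hence
$$\lim_{\alpha\to0}\liminf_{n\to\infty}\mathbb P(\mathcal H)=1 .$$
We also work on $\mathcal H$, where $N^*\le\rho/8$.

*Step 1: the other changes.* Fixed jumps larger than $\Delta$ precede $c$ in the ordering and are declared, with probability tending to one. The candidate $c'$ of a jump of size at most $\Delta$ satisfies
$$T_{c'}\le\max_kV_{c'}(k)\le\Delta+N^*+\gamma\Delta .$$
On the other hand, $T_c\ge\Delta+\rho-N^*-\gamma\|\delta\|$. So for large $n$, such a $c'$ comes after $c$ and adds nothing to its count. Up to an event of vanishing probability, $\tau$ is declared exactly when
$$R:=\#\{|k|\le K:V_c(k)\ge T_c\}\le\alpha(K+1). \tag{5.6}$$

*Step 2: linearization.* By (A3) and (5.4), the process $\sqrt nN_k(t)$ is asymptotically equicontinuous in $(k/n,t)$. Thus, uniformly in $k$,
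$$V_c(k)-T_c=\|\Lambda_k\delta+N_{\tau+k}\|+\Delta\lambda_k-\|\delta+N_\tau\|+o_{\mathbb P}(n^{-1/2}).$$
For $|k|>h/2$ this is at most $-\rho/2+2N^*+o_{\mathbb P}(n^{-1/2})$, so these shifts are asymptotically not counted.

For $|k|\le h/2$ we have $\Lambda_k\ge1/4$. Let $t_1$ maximize $|\delta|$ and let $t_2$ maximize $|\Lambda_k\delta+N_{\tau+k}|$. By (A4), both converge to $t^*$ in probability, uniformly in $k$. Both curves are positive near $t^*$ with probability tending to one, and then
$$N_{\tau+k}(t_1)\le\|\Lambda_k\delta+N_{\tau+k}\|-\Lambda_k\|\delta\|\le N_{\tau+k}(t_2).$$
Equicontinuity now gives, uniformly in $|k|\le h/2$,
$$V_c(k)-T_c=-\rho\lambda_k+N_{\tau+k}(t^*)-N_\tau(t^*)+o_{\mathbb P}(n^{-1/2}).$$

*Step 3: rescaling.* Put $u=k\rho^2/\sigma^2=kx/(\alpha K)$ and
$$B_n(u)=-\rho\sigma^{-2}(W_{\tau+k}-W_\tau)(t^*).$$
For fixed $\alpha$ the range of $u$ is bounded, and $B_n$ converges weakly to $B$ on this range by (A3). Using (5.2) and $\lambda_k=|k|(2h+1-|k|)/(h(h+1))$, we obtain
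$$\frac{(h+1)\rho}{4\sigma^2}\big(V_c(k)-T_c\big)=B_n(u)-\frac{|u|}2\Big(1-\frac{|k|-1}{2h}\Big)+e_k+o_{\mathbb P}(1),\qquad|e_k|\le\frac{\zeta|u|}2 .$$

The right side is always at most $B_n(u)-|u|/4+o_{\mathbb P}(1)$. Fix $A>0$. The limiting probability that a shift with $|u|>A$ is counted is then at most
$$\varepsilon_A=\mathbb P\big(B(u)\ge|u|/4-1\text{ for some }|u|\ge A\big),$$
which tends to zero as $A\to\infty$. For $|u|\le A$ and $\alpha$ small enough, the right side is within $\zeta|u|+o_{\mathbb P}(1)$ of $B_n(u)-|u|/2$.

Let $\mathcal O(A,v)=\int_{-A}^A\mathbf 1\{B(u)>v|u|\}\,du$. This functional is continuous at almost every Brownian path, because the set $\{u:B(u)=v|u|\}$ has Lebesgue measure zero. Condition (5.6) reads $R\rho^2/\sigma^2\le x(1+1/K)$. Therefore the iterated lower and upper limits of $\mathbb P(\tau\text{ is declared})$ lie between
$$\mathbb P\big(\mathcal O(A,\tfrac12-\zeta)<x\big)-\varepsilon_A\qquad\text{and}\qquad\mathbb P\big(\mathcal O(A,\tfrac12+\zeta)\le x\big).$$
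Let $\zeta\to0$ and then $A\to\infty$. Since $\Pi$ is continuous by (4.1), both bounds tend to $\Pi(x)$. ∎

### 5.6 Proof of Theorem 4.4

Sliding a test along a sequence with one small step produces a confidence set for the position of the step. Validity under stationary errors limits the size of this set, and the power is its coverage probability. To obtain the exact constant, we choose errors that favour the samples on which a larger set would help most.

Fix $\theta>0$, an integer $J\ge2$ with $J/(J-1)<1+\theta$, and $A>\max(4,x')$, where $x'=(1+\theta)^3x$. With $\rho=\|\delta^{(n)}\|-\Delta$, put
$$a=(1+\theta)\rho/\sigma,\qquad U=\lfloor A/a^2\rfloor,\qquad w=\lceil(1+\theta)\alpha L\rceil .$$
Then $a^2w\to x'$ and $U/L\le A\alpha/x$, and $U>w$ for large $n$. Let $\alpha$ be so small that
$$\frac J{J-1}\Big(1+\frac{A\alpha}x\Big)<1+\theta . \tag{5.7}$$

*Step 1: reduction to a scalar problem.* Assume again $\delta^*(t^*)=\Delta$, and let $e=C(\cdot,t^*)/\sigma$. We can write $G_j=\xi_je+G_j'$, where the $\xi_j=G_j(t^*)/\sigma$ are standard normal and independent of the $G'_j$.

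The curve $\delta'=\delta^{(n)}-ae$ satisfies $\|\delta'\|\le\Delta$ for large $n$. To see this, take an open neighbourhood of $t^*$ on which $e\ge\sigma/(1+\theta)$ and $\delta^*\ge\Delta/2$. There we have $ae\ge\rho$, so $0\le\delta'\le\Delta$ for large $n$. Outside the neighbourhood, $\sup|\delta^*|<\Delta$, and $\delta'\to\delta^*$ uniformly.

For $y\in\mathbb R^n$ define
$$g(y)=\mathbb E\,\psi_n\big((\delta'\mathbf 1\{j>\tau\}+y_je+G'_j)_{j\le n}\big),\qquad \bar g(y)=\frac1{J-1}\sum_{i=0}^{J-2}g(y+ia),$$
where $ia$ is added to every coordinate. Let $\beta_n$ be the infimum in the theorem. Averaging over the baselines $b=iae$ gives
$$\beta_n\le\mathbb E\,\bar g\big((\xi_j+a\mathbf 1\{j>\tau\})_{j\le n}\big).$$

*Step 2: power as coverage.* Let $\nu$ be uniform on $\{1,\dots,U\}$ and independent of $(\xi_j)_{j\in\mathbb Z}$. Put $y_j=\xi_j+a\mathbf 1\{j>\nu\}$ for $j\in\mathbb Z$, and
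$$g_u=\bar g(y_{u-\tau+1},\dots,y_{u-\tau+n}),\qquad\pi_u=\mathbb P(\nu=u\mid y),\qquad u=1,\dots,U .$$
Then $\beta_n\le\mathbb Eg_\nu=\mathbb E\sum_u\pi_ug_u$.

The weights $\pi_u$ depend only on the block $(y_1,\dots,y_U)$ and are almost surely distinct. Let $\mathcal T$ be the set of indices of the $w$ largest weights, and let $\chi$ be the $(w+1)$th largest weight. Since $0\le g_u\le1$,
$$\sum_u\pi_ug_u\le\sum_u(\pi_u-\chi)_++\chi\sum_ug_u=\sum_{u\in\mathcal T}\pi_u+\chi\Big(\sum_ug_u-w\Big).$$
Let $\tilde{\mathbb P}$ have density $\chi/\mathbb E\chi$ with respect to $\mathbb P$. Taking expectations yields
$$\beta_n\le\mathbb P(\nu\in\mathcal T)+\mathbb E\chi\cdot\Big(\tilde{\mathbb E}\sum_ug_u-w\Big). \tag{5.8}$$

The change of measure affects only the block. Under $\tilde{\mathbb P}$, the other coordinates remain independent of the block and of each other. They are $N(0,1)$ to its left and $N(a,1)$ to its right.

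Under $\mathbb P$ and given $\nu$, the likelihood ratios satisfy
$$\big(\log(\pi_{\nu+k}/\pi_\nu)\big)_k\overset{d}{=}\big(B(a^2k)-a^2|k|/2\big)_k,\qquad 1\le\nu+k\le U. \tag{5.9}$$
As $a^2U\le A$, the oscillation of $\log\pi_u$ is stochastically bounded by $2\max_{|v|\le A}|B(v)|+A/2$. Hence $\mathbb E\chi\ge\mathbb E\min_u\pi_u\ge c_A/U$ for some constant $c_A>0$. Also $\chi\le1/w$, and $U/w$ is bounded. So the density $\chi/\mathbb E\chi$ is at most a constant $\Gamma\ge1$ that does not depend on $n$.

*Step 3: a least favourable stationary array.* A *plateau at level $i$* consists of $L$ independent $N(ia,1)$ variables. A *transition from level $i$* is a block with the $\tilde{\mathbb P}$-law of $(y_1+ia,\dots,y_U+ia)$. A *cycle* consists of plateaus at levels $0,\dots,J-1$, with a transition from level $i$ between the plateaus $i$ and $i+1$. All pieces are independent, and the cycle has length $P\le J(L+U)$.

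Concatenate independent cycles, and shift the origin uniformly over one cycle. This gives a stationary sequence $(Z_j)_{j\in\mathbb Z}$.

We check (A2). Given the shift, the interval $[-n,n]$ meets at most six transitions, because $L\ge n/2$. On this interval the law of $Z$ therefore has density at most $\Gamma^6$ with respect to the same construction without the change of measure. In the latter, $Z$ is Gaussian white noise plus a sequence bounded by $Ja\to0$, so (A2) holds. The bounded density transfers it to $Z$. Moreover,
$$|\mathbb EZ_0|\le Ja+\Gamma\sqrt U/L\to0 .$$

Take $Z$ independent of $G'$. Then $(Z_j-\mathbb EZ_0)e+G_j'$ is a centred array satisfying (A1) and (A2). Combine it with the mean $(\mathbb EZ_0)e+\delta'\mathbf 1\{j>\tau\}$, whose change is not relevant. The hypothesis on $\psi_n$ gives
$$\mathbb Eg(Z_1,\dots,Z_n)\le\alpha+o(1).$$

For each $i\le J-2$ and $u\le U$, exactly one shift places the $u$th element of the transition from level $i$ at time $\tau$. These shifts are distinct, and each has probability $1/P$. Because $L=\max(\tau,n-\tau)$, the sample then lies within this transition and its two adjacent plateaus. It thus has the $\tilde{\mathbb P}$-law of $(y_{u-\tau+j}+ia)_{j\le n}$. Discarding all other shifts, we obtain
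$$\frac{J-1}{J(L+U)}\ \tilde{\mathbb E}\sum_ug_u\le\alpha+o(1).$$
By (5.7), $\tilde{\mathbb E}\sum_ug_u\le w$ for large $n$. Then (5.8) reduces to $\beta_n\le\mathbb P(\nu\in\mathcal T)$.

*Step 4: the limit.* Except on an event of probability $2/\sqrt A+o(1)$, the index $\nu$ is at least $\sqrt A/a^2$ away from both $1$ and $U$. If $\nu\in\mathcal T$, then fewer than $w$ of the variables in (5.9) are positive. Almost surely,
$$a^2\,\#\big\{|k|\le\sqrt A/a^2:\ B(a^2k)>a^2|k|/2\big\}\longrightarrow\mathcal O(\sqrt A,\tfrac12),$$
in the notation of Section 5.5. For every $\alpha$ satisfying (5.7) we conclude that
$$\limsup_{n\to\infty}\beta_n\le\frac2{\sqrt A}+\mathbb P\big(\mathcal O(\sqrt A,\tfrac12)\le(1+\theta)^3x\big).$$
Let $\alpha\to0$, then $A\to\infty$, and finally $\theta\to0$. The right side tends to $\Pi(x)$. ∎

### 5.7 Proof of formula (4.1)

The variable $\mathcal O$ is the sum of two independent copies of the time $\mathcal O_1$ that $B(u)-u/2$, $u\ge0$, spends above zero. Fix $z>0$ and put $q=\sqrt{1+8z}$.

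By the Feynman–Kac formula, $\mathbb Ee^{-z\mathcal O_1}=f(0)$, where $f$ is the bounded $C^1$ solution of
$$\tfrac12f''-\tfrac12f'=z\mathbf 1_{(0,\infty)}f,\qquad f(-\infty)=1 .$$
This solution is $f(v)=1-(1-f(0))e^{v}$ for $v<0$ and $f(v)=f(0)e^{(1-q)v/2}$ for $v>0$. Matching derivatives at zero gives $f(0)=2/(1+q)$. Hence $\mathbb Ee^{-z\mathcal O}=4/(1+q)^2$.

Let $H$ denote the right side of (4.1). Then $H(0)=0$, and differentiation gives
$$H'(x)=(1+y^2)\Phi(-y)-y\Phi'(y),\qquad -2H''(x)=\frac{\Phi'(y)}{\sqrt x}-\frac{\Phi(-y)}2 .$$
The Laplace transform of $-2H''$ is $2/q-(q-1)/(4zq)=2/(1+q)$. Since $H'(0)=1/2$, the Laplace transform of $H'$ is
$$\frac1{2z}\Big(1-\frac2{1+q}\Big)=\frac4{(1+q)^2}.$$
Thus $H'$ is the density of $\mathcal O$, and $H=\Pi$. ∎
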